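\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,mathtools,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Limited Precision Sampling: One Instance-Optimal\\ Algorithm for Every Submodular Goal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a boxed bandit, the learner reaches the arms only through intermediaries, called boxes, each of which pulls arms according to its own unknown distribution. We determine how much can be collected from such boxes, up to a universal constant. The result holds for every system of boxes, every finite budget, and every monotone submodular measure of what is collected. The benchmark is a policy that is designed for the given boxes, but must still work when they are mixed with a fraction $\kappa$ of arbitrary others. A single play-the-winner algorithm, which estimates no probabilities, attains an $\Omega(\kappa)$ fraction of this benchmark, and no algorithm guarantees more than an $O(\kappa)$ fraction. There is no additive term and no logarithmic loss. As a consequence, we obtain an efficient best arm identification algorithm for arbitrarily overlapping boxes, a problem left open by Reddy, Karthik, Karamchandani and Nair. Its expected stopping time is instance-optimal up to logarithmic factors that depend on neither the boxes nor the error probability.
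\end{abstract}

\section{Introduction}
Reddy et al.~\cite{reddy} introduced a bandit model in which the learner chooses one of $M$ \emph{boxes}, and the box then chooses an arm at random from an unknown distribution. They found the growth rate of the time needed to identify the best arm as the error probability $\delta$ vanishes. Their non-asymptotic bounds require that no two boxes share an arm, and they asked for efficient algorithms with such bounds in general. The obstacle, as they point out, is that the learner does not know which box leads to the arms it needs. We study this obstacle for a general goal. The learner assigns a utility with diminishing returns to the samples it holds, and we ask how it should select boxes to make that utility large.

\subsection{Motivation}
The asymptotic theory does not register the cost of finding the right boxes. Suppose that one arm is reachable from a single unidentified box, with probability $p$. The asymptotic bound charges order $\log(1/\delta)/p$ selections for this arm, yet order $M/p$ are needed to see it once. When boxes overlap, the learner must also weigh a search for better boxes against the use of mediocre ones. The balance keeps shifting as arms become sufficiently sampled.

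The same trade-off arises whenever data come from sources of unknown composition. A health agency that orders tests from local facilities may want many distinct strains, a quota of samples of each strain, or an informative regression design. All these goals are monotone and submodular. We show that one sampling rule is essentially optimal for all of them.

\subsection{Analytical Challenges}
The budget may be too small to estimate even one box accurately, or to try every box. An algorithm that is optimal up to a constant must therefore abandon most boxes after a handful of selections. This rules out the usual confidence intervals.

The converse is harder. A policy designed for the instance can recognise a valuable box by its common outcomes, long before a rare and valuable one appears. To prevent this, we hide the box among decoys that lack the rare outcomes. But the common outcomes may have value too, so the decoys need decoys of their own. With budget $T$ this can continue through order $\log T$ scales. Losing a constant factor at each scale would lose a power of $T$, so the two bounds have to be matched scale by scale.

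\subsection{Contributions}
We define a quantity $\Gamma$ through a simple gambling rule: stay with a box as long as the utility it has produced pays for the selections spent on it. Theorems~\ref{thm:conv} and~\ref{thm:ach} show that $\Gamma$ is the local minimax value of the instance, up to a universal constant, and that one algorithm attains it on all instances. The constant does not depend on the number of boxes or arms, the budget, or the range of the utility. Proposition~\ref{prop:kappa} shows that the dependence on the size of the neighbourhood is optimal. In particular, the usual benchmark, which knows the instance up to relabelling, cannot be matched in this model.

We then derive guarantees for covering (Theorem~\ref{thm:cover}) and for best arm identification (Theorem~\ref{thm:bai}). The latter allows a box to pull a random \emph{set} of arms, so it also covers unknown stochastic feedback graphs with correlated edges.

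\subsection{Related Works}
Poiani et al.~\cite{poiani} studied the model of~\cite{reddy} independently. Asymptotically optimal algorithms are also known for unknown feedback graphs~\cite{russo} and unknown post-action contexts~\cite{abouei}. The closest finite-time results compare the learner with an oracle that knows every source. Al-Marjani et al.~\cite{almarjani} meet sampling quotas in Markov decision processes, with an additive learning cost that is polynomial in the problem size and absent from their lower bound. Bubeck et al.~\cite{bubeck} maximise the number of distinct items, with regret $O(\sqrt{MT\log T})$ for disjoint supports. For known distributions, greedy rules approximately solve submodular maximisation and covering~\cite{wolsey,golovin}. To our knowledge, no earlier work characterises the cost of unknown sources instance by instance for these goals.

Instance optimality up to relabelling is standard when arms are pulled directly~\cite{chenli,simchowitz}. In that case the results of~\cite{aronow,yao} are sharper than Theorem~\ref{thm:bai}. Our neighbourhood is Huber's contamination model~\cite{huber}, applied to the population of boxes. Staying with a winner goes back to~\cite{robbins,zelen}, and rules that abandon an arm for good are common in infinite-armed bandits~\cite{berry,karp}. Charging a price for each selection is familiar from the Gittins index~\cite{weber}.

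\section{Formulation and Preliminaries}
Let $\Omega$ be a finite set of \emph{outcomes}. In~\cite{reddy}, $\Omega$ is the set of arms. A \emph{system} $\bq=(q_1,\dots,q_M)$ is a list of distributions on $\Omega$. At time $t$, a policy uses the past to select a box $B_t$, and it observes a fresh outcome $A_t\sim q_{B_t}$. We write multisets additively, so $H_t=A_1+\dots+A_t$ is what has been collected. Policies may randomise, and they know the number of boxes.

For a function $f$ on finite multisets, put $f(G\mid h)=f(h+G)-f(h)$. We call $f$ a \emph{utility} if $f(\emptyset)=0$ and
\[
f(\omega\mid h)\ge f(\omega\mid h')\ge0\qquad\text{for all }\omega\in\Omega\text{ and }h\subseteq h'.
\]
Utilities are subadditive. If $f$ is a utility, so are $f(\cdot\mid h)$ and $\min\{f,z\}$ for $z>0$. Examples are a sum of non-negative rewards, the number of distinct outcomes, and $\log\det(I+\sum_tA_tA_t^\top)$ for vector outcomes. Another is $\sum_k\min\{N_k/c_k,1\}$, where $N_k$ counts the pulls of arm $k$ and $c_k$ is a quota. The learner can evaluate $f$ but does not know $\bq$.

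Let $\mathrm{sh}_{\bq}(p)$ be the fraction of the boxes of $\bq$ whose distribution is $p$. For $\kappa\in(0,1/2]$, define
\[
\N_\kappa(\bq)=\{\bq':\ \mathrm{sh}_{\bq'}(p)\ge(1-\kappa)\,\mathrm{sh}_{\bq}(p)\text{ for all }p\}.
\]
A system in this neighbourhood may have any number of boxes, in any order. It contains every box of $\bq$ in nearly its original proportion. The \emph{local minimax value} with budget $T$ is
\begin{equation}
V_\kappa(f,\bq,T)=\sup_\pi\ \inf_{\bq'\in\N_\kappa(\bq)}\E_{\pi,\bq'}f(H_T).
\end{equation}
The policy $\pi$ may be tailored to $f$, $\bq$, $T$ and $\kappa$, and it has unlimited computation. We assume $T\ge8$ throughout, and let $n$ be the largest power of $4$ with $8n\le T$. Thus $T<32n$. The letter $C$ denotes universal constants, which we have not optimised.

Section~\ref{sec:main} characterises $V_\kappa$. Section~\ref{sec:fc} turns to stopping times. All proofs are in the appendices.

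\section{Play-the-Winner Based Algorithm}\label{sec:main}
Fix a multiset $h$ and a \emph{price} $\lambda>0$. A \emph{visit} to a box, from $h$ at price $\lambda$, draws outcomes $A_1,A_2,\dots$ from that box up to time
\begin{equation}
\sigma=\min\big\{n,\ \inf\{t\ge1:\ t>\lambda f(A_1+\dots+A_t\mid h)\}\big\}.
\end{equation}
In words, each unit of new utility buys $\lambda$ selections, and the visit ends when it falls into debt. The \emph{gain} of the visit is $f(A_1+\dots+A_\sigma\mid h)$. It is pathwise non-decreasing in $\lambda$, and
\begin{equation}\label{eq:pay}
\sigma\le1+\lambda\cdot\text{gain}.
\end{equation}
Let $g(q,h,\lambda)$ be $\lambda$ times the expected gain at a box with distribution $q$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(f,\bq,T)=\inf\Big\{f(h)+\frac n\lambda:\ \frac1M\sum_{m=1}^Mg(q_m,h,\lambda)\le1\Big\},
\end{equation}
where the infimum is over $h$ and $\lambda$. The constraint says that a visit to a random box earns, on average, at most the cost of its first selection.

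As an illustration, let $f$ count the pulls of an arm that only one box reaches, with probability $p$. At that box $g=\lambda p\,\E\sigma$. Moreover, $\E\sigma\le2$ if $\lambda p\le1/2$, while $\E\sigma$ is of order $1+pn$ if $\lambda p\ge2$. Hence $\Gamma$ is of order $pT\min\{1,(1+pT)/M\}$. As $T$ grows, this moves from the value $pT/M$ of uniform selection to the oracle's value $pT$.

\subsection{Converse: Non-Asymptotic Bound}
Our first main result says that knowledge of the instance does not allow a policy to do much better than $\Gamma$.

\begin{theorem}\label{thm:conv}
There is a universal constant $C_0$ such that, for all $f$, $\bq$, $T$ and $\kappa$,
\[
V_\kappa(f,\bq,T)\le\frac{C_0}{\kappa}\,\Gamma(f,\bq,T).
\]
\end{theorem}

The proof has two parts. First, if visits to a box earn little, then there is a chain of scales at which they tend to stall. Second, each scale of the chain yields a decoy, obtained by deleting some rare outcomes from the box. When the decoys are present in suitable proportions, no stopping rule earns much more than it spends. Every decoy is dominated by $2q_m$ for some $m$. So the hard systems use no new outcomes, and they remain in the model of~\cite{reddy} if $\bq$ is in it.

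\subsection{Necessity of the Neighbourhood}
The factor $1/\kappa$ is unavoidable.

\begin{proposition}\label{prop:kappa}
Let $\kappa\in(0,1/2]$ and $M=\lfloor1/\kappa\rfloor$. There are $f$ and $T$ such that every policy satisfies $\E_{\bq}f(H_T)\le36\kappa V_\kappa(f,\bq,T)$ on some system $\bq$ with $M$ boxes and $V_\kappa(f,\bq,T)>0$.
\end{proposition}

Every relabelling of $\bq$ lies in $\N_\kappa(\bq)$. Therefore, against a policy that knows $\bq$ up to relabelling, every algorithm loses a factor of order $M$ on some system.

The neighbourhood does not make the benchmark weak. Let $\mathrm{OPT}$ be the largest expected utility of a policy that knows $\bq$ with its labels, and let $f_{\max}=\max_\omega f(\omega)$.

\begin{proposition}\label{prop:oracle}
$\mathrm{OPT}\le64\,\Gamma(f,\bq,T)+130Mf_{\max}$.
\end{proposition}

Thus $\Gamma$ is at least a constant fraction of the oracle's value once that value exceeds $260Mf_{\max}$.

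\subsection{Achievability: Handling the Unknown Price}
At the right price, it suffices to visit random boxes one after another. Trying all prices separately would cost a logarithmic factor. We avoid this by sharing the first selection of each visit among all prices. By~\eqref{eq:pay}, the remaining costs form a geometric series.

A \emph{seed} is a uniformly random box together with one outcome from it. Given $n$ independent seeds, a \emph{run} at price $\lambda$ starts from $h=\emptyset$ and goes through the seeds in order. For each seed, it visits that box from $h$ at price $\lambda$, using the seed's outcome as the first outcome and drawing any others afresh. It then adds the outcomes of the visit to $h$. If $\lambda f(h)\ge n$ after some visit, the run \emph{saturates} and ends. We allow $\lambda=\infty$, with $\infty\cdot0=0$.

\vspace{0.5em}
\noindent{\bf Algorithm for a fixed budget:} Algorithm~\ref{alg}, \emph{Boxed-Bandit Play-the-Winner} (BBPW), doubles the price until the utility collected would pay for $n$ selections. It then makes one independent run at half of that price.

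\begin{algorithm}[ht]
\caption{Boxed-Bandit Play-the-Winner}\label{alg}
\begin{algorithmic}[1]
\REQUIRE utility $f$ and budget $T$. Below, $H$ is the multiset of all outcomes drawn so far.
\STATE Draw $n$ seeds.
\IF{$f(H)=0$}
\STATE $\Lambda\leftarrow\infty$.
\ELSE
\STATE $\Lambda\leftarrow\min\{\lambda\in2^{\mathbb Z}:\lambda f(H)\ge1\}$. Make a run at price $\Lambda$ on the seeds.
\WHILE{$\Lambda f(H)<n$}
\STATE $\Lambda\leftarrow2\Lambda$. Make a run at price $\Lambda$ on the same seeds.
\ENDWHILE
\ENDIF
\STATE Draw $n$ new seeds, and make a final run on them at price $\Lambda/2$.
\end{algorithmic}
\end{algorithm}

\noindent{\bf Performance analysis of BBPW:} Our second main result matches the converse.

\begin{theorem}\label{thm:ach}
The following hold for all $f$, $\bq$ and $T$.
\begin{enumerate}
\item BBPW makes at most $T$ selections and $O(T\log T)$ evaluations of $f$.
\item On every system in $\N_{1/2}(\bq)$, and in particular on $\bq$, it achieves $\E f(H)\ge\Gamma(f,\bq,T)/16$.
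\end{enumerate}
\end{theorem}

Together, the two theorems give, for all $\kappa$ at once,
\begin{equation}\label{eq:main}
\frac{\Gamma(f,\bq,T)}{16}\ \le\ \inf_{\bq'\in\N_\kappa(\bq)}\E_{\mathrm{BBPW},\bq'}f(H)\ \le\ V_\kappa(f,\bq,T)\ \le\ \frac{C_0}{\kappa}\,\Gamma(f,\bq,T).
\end{equation}
So BBPW obtains a fraction $\kappa/(16C_0)$ of the local minimax value on every instance. By Proposition~\ref{prop:kappa}, this fraction is optimal up to a constant.

\section{Fixed-Confidence Setting}\label{sec:fc}
We now fix $\kappa=1/2$, write $\N=\N_{1/2}(\bq)$, and minimise the time needed to reach a goal.

\subsection{Non-Asymptotic Analysis: Covering}
For $z>0$ and $\epsilon\in(0,1)$, the procedure $\textsc{Cover}(f,z,\epsilon)$ first replaces $f$ by $\min\{f,z\}$. For $T=8,16,32,\dots$, it then calls BBPW $J=\lceil128C_0\log(4/\epsilon)\rceil$ times with budget $T$. Each call uses the utility $f(\cdot\mid H)$, where $H$ is everything collected earlier. It stops once $f(H)\ge(1-\epsilon)z$.

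\begin{theorem}\label{thm:cover}
Suppose that some policy reaches utility $z$ in expected time at most $T^\star$ on every system in $\N$. Then $\textsc{Cover}(f,z,\epsilon)$ stops in expected time at most $CT^\star\log(2/\epsilon)$ on every system in $\N$.
\end{theorem}

This is the logarithmic factor of the greedy analysis for known distributions. For quotas $c_1,\dots,c_K$, take $f=\sum_k\min\{N_k/c_k,1\}$, $z=K$ and $\epsilon=1/(2K)$. Two executions meet all the quotas, in $O(\log 2K)$ times the local minimax time.

\subsection{Non-Asymptotic Analysis: Best Arm Identification}
Let there be $K\ge2$ arms, with Gaussian rewards of variance $1$ and means $\bmu$. An outcome is now a subset of the arms. The learner sees this subset and an independent reward from each arm in it. The model of~\cite{reddy} is the case of singletons. Let $a^\star$ be the unique best arm. Put $\Delta_k=\mu_{a^\star}-\mu_k$ for $k\ne a^\star$, and $\Delta=\Delta_{a^\star}=\min_{k\ne a^\star}\Delta_k$.

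A policy stops at a time $\tau\ge1$ and outputs an arm $\hat a$. It belongs to $\Pi(\delta)$ if $\Pb(\tau<\infty,\hat a\ne a^\star)\le\delta$ on every instance. The local minimax stopping time is
\[
\mathcal T(\bq,\bmu,\delta)=\inf_{\pi\in\Pi(\delta)}\ \sup_{\bq'\in\N}\E_{\pi,\bq',\bmu}[\tau].
\]
Here $\pi$ may be tailored to both $\bq$ and $\bmu$.

Our algorithm, \emph{Boxed-Bandit Cover-and-Eliminate} (BBCE), uses elimination in phases~\cite{evendar}. As in~\cite{chenli}, it interleaves independent copies $j=1,2,\dots$ in order to control the expectation. Copy $j$ acts at the times $t\equiv2^{j-1}\pmod{2^j}$, and the first copy to finish gives the answer. Each copy starts with all arms in its active set $S$. In phase $r=1,2,\dots$, copy $j$ sets
\[
n_r=\Big\lceil32\cdot4^r\log\frac{2^{j+2}Kr^2}{\delta}\Big\rceil,\qquad b_r=\frac{4^r}{64}\log\frac1\delta,\qquad f_r=\sum_{k\in S}\big(1-e^{-N_k/b_r}\big),
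\]
where $N_k$ counts pulls within the phase. It executes $\textsc{Cover}(f_r,|S|,e^{-n_r/b_r}/K)$, after which $N_k\ge n_r$ for all $k\in S$. It averages the first $n_r$ rewards of each active arm, and removes the arms that trail the largest average by more than $2^{-r-1}$. The copy finishes when one arm remains.

\begin{theorem}\label{thm:bai}
Let $\delta\le0.01$. Then BBCE belongs to $\Pi(\delta)$. For every $\bq$, every $\bmu\in[0,1]^K$ with a unique best arm, and every $\bq'\in\N$,
\[
\E_{\mathrm{BBCE},\bq',\bmu}[\tau]\le C\,R\log(2KR)\cdot\mathcal T(\bq,\bmu,\delta),\qquad R=\lfloor\log_2(2/\Delta)\rfloor .
\]
\end{theorem}

The factor in front of $\mathcal T$ involves neither $M$, nor the selection probabilities, nor $\delta$.

\section{Concluding Remarks}
Unknown boxes can be used optimally, up to a constant, without being estimated. It is enough to let each box pay for its own selections, whatever the monotone submodular goal.

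Our constants are large, and BBCE is not claimed to attain the exact asymptotic constant of~\cite{reddy}. We also do not know how far the logarithms in Theorems~\ref{thm:cover} and~\ref{thm:bai} can be reduced. Finally, the algorithm treats the boxes as an unstructured population. It would be valuable to extend~\eqref{eq:main} to structured families, such as the policies of a Markov decision process.

\begin{thebibliography}{99}
\bibitem{reddy} K. S. Reddy, P. N. Karthik, N. Karamchandani, and J. Nair, ``Best arm identification in bandits with limited precision sampling,'' in \emph{Proc. IEEE ISIT}, 2023.
\bibitem{poiani} R. Poiani, A. M. Metelli, and M. Restelli, ``Pure exploration under mediators' feedback,'' arXiv:2308.15552, 2023.
\bibitem{russo} A. Russo, Y. Song, and A. Pacchiano, ``Pure exploration with feedback graphs,'' arXiv:2503.07824, 2025.
\bibitem{abouei} A. M. Abouei, M. Shahverdikondori, E. Emamjomeh, and N. Kiyavash, ``Best arm identification with unknown post-action context distribution,'' arXiv:2611.33024, 2026.
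\bibitem{almarjani} A. Al-Marjani, A. Tirinzoni, and E. Kaufmann, ``Active coverage for PAC reinforcement learning,'' in \emph{Proc. COLT}, 2023.
\bibitem{bubeck} S. Bubeck, D. Ernst, and A. Garivier, ``Optimal discovery with probabilistic expert advice: Finite time analysis and macroscopic optimality,'' \emph{J. Mach. Learn. Res.}, vol. 14, 2013.
\bibitem{wolsey} L. A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol. 2, 1982.
\bibitem{golovin} D. Golovin and A. Krause, ``Adaptive submodularity: Theory and applications in active learning and stochastic optimization,'' \emph{J. Artif. Intell. Res.}, vol. 42, 2011.
\bibitem{chenli} L. Chen and J. Li, ``On the optimal sample complexity for best arm identification,'' arXiv:1511.03774, 2015.
\bibitem{simchowitz} M. Simchowitz, K. Jamieson, and B. Recht, ``The simulator: Understanding adaptive sampling in the moderate-confidence regime,'' in \emph{Proc. COLT}, 2017.
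\bibitem{aronow} P. M. Aronow, N. Kallus, and P. Lopatto, ``A positive resolution of the gap-entropy conjecture,'' arXiv:2609.10529, 2026.
\bibitem{yao} J. Yao, J. Zhao, and X. Zhou, ``Gap entropy and almost instance-wise optimal best-arm identification,'' arXiv:2609.13703, 2026.
\bibitem{huber} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{robbins} H. Robbins, ``Some aspects of the sequential design of experiments,'' \emph{Bull. Amer. Math. Soc.}, vol. 58, 1952.
\bibitem{zelen} M. Zelen, ``Play the winner rule and the controlled clinical trial,'' \emph{J. Amer. Statist. Assoc.}, vol. 64, 1969.
\bibitem{berry} D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, ``Bandit problems with infinitely many arms,'' \emph{Ann. Statist.}, vol. 25, 1997.
\bibitem{karp} K. Chandrasekaran and R. Karp, ``Finding a most biased coin with fewest flips,'' in \emph{Proc. COLT}, 2014.
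\bibitem{weber} R. Weber, ``On the Gittins index for multiarmed bandits,'' \emph{Ann. Appl. Probab.}, vol. 2, 1992.
\bibitem{evendar} E. Even-Dar, S. Mannor, and Y. Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol. 7, 2006.
\bibitem{kaufmann} E. Kaufmann, O. Capp\'e, and A. Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:conv}}
Fix $(h,\lambda)$ satisfying the constraint in~\eqref{eq:Gamma}, and define the utility $F=\lambda f(\cdot\mid h)/640$. We first treat a single box $q$. Let $A,A_1,A_2,\dots$ be independent with law $q$, and let $H_t=A_1+\dots+A_t$. Let $\sigma$ be the length of a visit, and put $g=g(q,h,\lambda)$ and $b=\E F(H_n)$.

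The numbers $1,4,16,\dots,n$ are called \emph{levels}. A pair $(v,u)$ of levels is \emph{blocked} if some multiset $G$ satisfies
\begin{equation}\label{eq:block}
F(G)<v\qquad\text{and}\qquad\E\min\{F(A\mid G),u\}\le1 .
\end{equation}
A \emph{chain} consists of levels $v_0<\dots<v_r=n$, with $r\ge0$, and levels $4\le u_0<\dots<u_{r-1}$, such that $(v_j,u_j)$ is blocked and $u_j\le v_{j+1}$ for every $j<r$. With $x_j=v_j/u_j$, its \emph{weight} is
\[
W=\max\{n,b\}\prod_{j<r}\big(1-e^{-3x_j}\big).
\]

\begin{lemma}\label{lem:chain}
There is a chain with $W\le1920(1+2g)$.
\end{lemma}
\begin{IEEEproof}
Let $u(v)$ be the largest level $u$ for which $(v,u)$ is blocked. It exists because $(v,1)$ is blocked. It is non-decreasing in $v$, and $(v,u)$ is blocked for all $u\le u(v)$. Put $\phi(x)=1-e^{-6x}$, and define $w$ on the levels by
\begin{equation}\label{eq:w}
w(n)=n,\qquad w(v)=\min_{v'>v}\ \phi\Big(\frac{v}{\min\{u(v),v'\}}\Big)\,w(v').
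\end{equation}

\emph{Step 1: a climb through the levels.} The level of a multiset $G$ is the smallest level exceeding $F(G)$, or $n$ if there is none. It is at most $\max\{1,4F(G)\}$. Reveal $A_1,A_2,\dots$ in stages, starting from the empty multiset. Suppose that the outcomes revealed so far have level $v$.
\begin{itemize}
\item If $v=n$ or $u(v)=n$, the climb ends successfully. In this case $w(v)\le6v$, by taking $v'=n$ in~\eqref{eq:w} when $v<n$.
\item Otherwise, reveal outcomes until $F(H_t)\ge v$, but at most $120v$ of them. If $v$ is not reached, the climb ends in failure.
\end{itemize}
Consider a stage of the second kind, conditionally on the past. Write $u=u(v)$. Let $\mathcal S$ be the event that $v$ is reached, let $v'\ge4v$ be the new level on $\mathcal S$, and put $y=\min\{u,v'\}$. We claim that
\begin{equation}\label{eq:stage}
\E\big[\one_{\mathcal S}/\phi(v/y)\big]\ge1 .
\end{equation}
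For the draws of this stage, let $Y_t=\min\{F(A_t\mid H_{t-1}),4u\}$. Since $(v,4u)$ is not blocked, each $Y_t$ has conditional mean greater than $1$.

Suppose that $u\le4v$, so that $y=u$. As $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-Y_t/(4u)}$ is at most $e^{-1/(8u)}$. Failure requires $120v$ draws with $\sum Y_t<v$. Hence
\[
\Pb(\mathcal S^c)\le\exp\Big(\frac v{4u}-\frac{120v}{8u}\Big)\le e^{-6v/u},
\]
which gives~\eqref{eq:stage}.

Suppose that $u>4v$. Then $\phi(v/y)\le1-e^{-3/2}$, so~\eqref{eq:stage} holds if $\Pb(\mathcal S^c)\le e^{-3/2}$. Otherwise, the expected length of the stage exceeds $120e^{-3/2}v>25v$, and so $\E\sum Y_t\ge25v$. The draws that leave $F$ below $v$ contribute less than $v$ to this sum. A draw that reaches $v$ contributes at most $4y$: it is at most $\min\{v',4u\}$ if $v'<n$, and $y=u$ if $v'=n$. Thus $\E[y\one_{\mathcal S}]\ge6v$. Now~\eqref{eq:stage} follows from $\phi(x)\le6x$.

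By~\eqref{eq:w} and~\eqref{eq:stage}, $\E[w(v')\one_{\mathcal S}]\ge w(v)$. Iterating over the stages gives
\[
w(1)\le6\,\E v_{\rm end},
\]
where $v_{\rm end}$ is the level at which the climb ends.

\emph{Step 2: comparison with visits.} Cut the same sequence into consecutive blocks. A block ends as soon as its length exceeds $640$ times the $F$-value of its own outcomes, and it may be infinite. Given that a block starts, its length truncated at $n$ has the law of $\sigma$. Let $S\le\infty$ be the total length of the first $160$ blocks. Then $\E\min\{S,n\}\le160\,\E\sigma$.

If $S<\infty$, then $S\ge\max\{160,640F(H_S)\}$ by subadditivity. On the other hand, if draw $t$ belongs to a stage at level $v$, then
\[
t\le120(1+4+\dots+v)<160v\le\max\{160,640F(H_t)\}.
\]
So the climb ends before draw $S$, and $v_{\rm end}\le\max\{1,4F(H_S)\}\le S$. In all cases $v_{\rm end}\le\min\{S,n\}$. We conclude that $w(1)\le960\,\E\sigma$.

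\emph{Step 3: extracting a chain.} Unrolling~\eqref{eq:w} gives levels $1=v_0<\dots<v_r=n$ with $w(1)=n\prod_{j<r}\phi(v_j/u_j)$, where $u_j=\min\{u(v_j),v_{j+1}\}$ is non-decreasing. Group the indices by the value of $u_j$. We use the bound $\prod_{i\ge0}\phi(4^iy)\ge1-2e^{-6y}$, valid for $y\ge1$.

Delete the group with $u_j=1$. Its factors have product at least $1/2$. In every other group, keep only the first index. If that index has ratio $v_j/u_j=x$, the later ratios in the group are at least $y,4y,16y,\dots$ with $y=\max\{1,4x\}$, because $v_{j+1}\ge\max\{u_j,4v_j\}$. The product over the group is therefore at least
\[
(1-e^{-3x})(1+e^{-3x})(1-2e^{-6y})\ge1-e^{-3x},
\]
where we used $e^{-3x}\ge e^{-y}\ge4e^{-6y}$. After renumbering, what remains is a chain with
\[
n\prod_{j<r}(1-e^{-3x_j})\le2w(1)\le1920\,\E\sigma .
\]

\emph{Step 4: the factor $\max\{1,b/n\}$.} Every $G$ satisfies $b\le F(G)+n\E F(A\mid G)$. So while $F(H_t)\le b/2$, each draw adds at least $b/(2n)$ in expectation. Let $\sigma'$ be the smaller of $\sigma$ and the first time at which $F(H_t)>b/2$. Then
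\[
\frac b{2n}\E\sigma'\le\E F(H_\sigma),\qquad
\frac b{2n}\E(\sigma-\sigma')\le\frac b2\,\Pb\big(F(H_\sigma)>b/2\big)\le\E F(H_\sigma).
\]
Hence $(b/n)\E\sigma\le4\E F(H_\sigma)\le g$. Also, $\E\sigma\le1+g$ by~\eqref{eq:pay}. The lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:decoy}
Given a chain of weight $W$, there are distributions $p_0,\dots,p_r$ and masses $d_0,\dots,d_r\ge0$ with $p_r=q$, $d_r=1$, $p_k\le2q$ and $\sum_kd_k\le2W$, such that every stopping time $1\le\tau\le T$ of the outcome sequence satisfies
\begin{equation}\label{eq:decoy}
\sum_kd_k\,\E_kF(H_\tau)\le68W+546\sum_kd_k\,\E_k\tau .
\end{equation}
Here the outcomes are independent with law $p_k$ under $\E_k$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the distributions.} Let $G_j$ witness~\eqref{eq:block} for $(v_j,u_j)$. Put $\theta_{-1}=1$, $\theta_j=2/u_j$ for $0\le j<r$, and $\theta_r=0$. Then $\theta_j\le\theta_{j-1}/2$ for all $j\ge0$. The nested sets
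\[
R_j=\bigcup_{j\le i<r}\{\omega:F(\omega\mid G_i)\ge u_i\}
\]
satisfy $q(R_j)\le\sum_{i\ge j}1/u_i\le\theta_j$, by Markov's inequality. Order $\Omega$ so that every $R_j$ is an initial segment, and let $\xi:(0,1]\to\Omega$ be the quantile map of $q$. Then $\xi(z)\notin R_j$ for $z>\theta_j$, so
\begin{equation}\label{eq:int}
\int_{\theta_j}^1F(\xi(z)\mid G_j)\,dz\le1\qquad(j<r).
\end{equation}
Under $\Pb_k$, let $A_t=\xi(Z_t)$, with the $Z_t$ independent and uniform on $(\theta_k,1]$. This defines $p_k\le2q$, and $p_r=q$.

Say that draw $t$ has \emph{rank} $j$ if $Z_t\in(\theta_j,\theta_{j-1}]$. Under $\Pb_k$, all ranks are at most $k$. Let $\tau_j$ be the time of the first draw of rank at least $j$, and put
\[
s_j=\max_{k\ge j}\Pb_k(\tau_j\le\tau),\qquad\ell_j=\E_j\tau .
\]
The event $\{\tau\ge t\}$ is determined before draw $t$. Hence, under $\Pb_k$ and given $\tau_j\le\tau$, the variable $Z_{\tau_j}$ is uniform on $(\theta_k,\theta_{j-1}]$.

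\emph{Step 2: utility is controlled by the ranks seen.} We show that
\begin{equation}\label{eq:gain}
\E_kF(H_\tau)\le2\ell_k+3\sum_{j\le k,\ j<r}v_js_j+34\,b\,s_r\one_{\{k=r\}} .
\end{equation}
Let $I_t$ be the largest rank among the first $t$ draws, and let $\tau'=\min\{\tau,\tau_r-1\}$. Monotonicity and diminishing returns give
\[
F(H_{\tau'})\le\sum_{j<r}F(G_j)\one_{\{\tau_j\le\tau\}}+\sum_{t\le\tau'}F(A_t\mid G_{I_t}).
\]
The $j$th term of the first sum has mean at most $v_js_j$, and it vanishes if $j>k$. In the second sum, the terms with $t\ge2$ and $I_t=I_{t-1}$ contribute at most $1/(1-\theta_k)\le2$ per draw in conditional mean, by~\eqref{eq:int}. Their total mean is at most $2\ell_k$. Every other term has $t=\tau_j$ and rank exactly $j$, for some $j\le k$ with $j<r$. By~\eqref{eq:int}, its mean is at most $s_j/(\theta_{j-1}-\theta_j)\le2v_js_j$. The last inequality uses $u_{j-1}\le v_j$ if $j\ge1$, and $\theta_0\le1/2$ if $j=0$.

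The draws from $\tau_r$ to $\tau$ exist only if $k=r$ and $\tau_r\le\tau$. Given this event, draw $\tau_r$ has mean value $a=\E_r[F(A_1)\mid Z_1\le\theta_{r-1}]$. Since $\theta_{r-1}\ge1/n$, a draw of rank $r$ occurs among $n$ draws with probability at least $1/2$. Thus $a\le2b$. The later draws have mean value at most $\E_rF(H_T)\le32b$. Subadditivity now gives~\eqref{eq:gain}.

\emph{Step 3: seeing a higher rank costs time on decoys.} For $j<r$, define
\[
(\alpha_j,\beta_j)=\begin{cases}(0,\ 2),&x_j\le1,\\ \big(1-\tfrac12(1+x_j)e^{-x_j},\ 4e^{-x_j}\big),&x_j>1.\end{cases}
\]
We claim that
\begin{equation}\label{eq:rec}
s_{j+1}\le\alpha_js_j+\beta_j\ell_j/u_j .
\end{equation}
Fix $k>j$. Under $\Pb_k$, a draw has rank above $j$ with some probability $\eta\le\theta_j\le1/2$. Otherwise it is distributed as under $\Pb_j$. Therefore
\[
\Pb_k(\tau_{j+1}\le\tau)=\E_j[1-(1-\eta)^\tau]\le2\ell_j/u_j,
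\]
which settles the case $x_j\le1$.

For the other case, use $1-\eta\ge e^{-4/u_j}$ and the tangent bound $e^{-y}\ge e^{-x_j}(1+x_j-y)$. They give
\begin{align*}
\Pb_k(\tau_j\le\tau<\tau_{j+1})&=\E_j\big[(1-\eta)^\tau\one_{\{\tau_j\le\tau\}}\big]\\
&\ge(1+x_j)e^{-x_j}\,\Pb_j(\tau_j\le\tau)-4e^{-x_j}\ell_j/u_j .
\end{align*}
Moreover, since $\theta_j\le\theta_{j-1}/2$,
\[
\Pb_j(\tau_j\le\tau)\ge\E_j\big[(1-\eta)^{\tau_j}\one_{\{\tau_j\le\tau\}}\big]=\Pb_k(\tau_j\le\tau,\ \tau_j<\tau_{j+1})\ge\tfrac12\Pb_k(\tau_j\le\tau).
\]
Subtract the resulting lower bound from $\Pb_k(\tau_j\le\tau)$ and maximise over $k$. This proves~\eqref{eq:rec}.

\emph{Step 4: the masses.} Put $U_r=\max\{n,b\}$ and $d_r=D_r=1$. For $j=r-1,\dots,0$, put
\[
d_j=\frac{\beta_jU_{j+1}}{16u_j},\qquad D_j=D_{j+1}+d_j,\qquad U_j=\alpha_jU_{j+1}+v_jD_j .
\]
By~\eqref{eq:rec}, $U_{j+1}s_{j+1}+v_jD_js_j\le U_js_j+16d_j\ell_j$. Summing over $j$ gives
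\begin{equation}\label{eq:tel}
U_rs_r+\sum_{j<r}v_jD_js_j\le U_0+16\sum_{j<r}d_j\ell_j .
\end{equation}
To bound $U_0$ and $D_0$, write
\[
U_j+v_jD_j=\Big(\alpha_j+\frac{x_j\beta_j}8\Big)U_{j+1}+\frac{2v_j}{v_{j+1}}\cdot v_{j+1}D_{j+1}.
\]
The first coefficient is $x_j/4$ if $x_j\le1$, and $1-e^{-x_j}/2$ otherwise. The second is at most $\min\{1/2,2x_j\}$, since $v_{j+1}\ge\max\{4v_j,u_j\}$. Both are at most $1-e^{-3x_j}$; for the second, use concavity and $1-e^{-3/4}>1/2$. As $U_r+v_rD_r\le2\max\{n,b\}$, induction gives $U_0+v_0D_0\le2W$.

In particular, $\sum_kd_k=D_0\le2W$. Finally, multiply~\eqref{eq:gain} by $d_k$, sum over $k$, and apply~\eqref{eq:tel}. This yields~\eqref{eq:decoy}.
\end{IEEEproof}

We now prove the theorem. Apply the two lemmas to every $q_m$, obtaining $W_m$, $p_{m,k}$ and $d_{m,k}$. By the constraint in~\eqref{eq:Gamma}, $\sum_mW_m\le5760M$. Put $\varepsilon=\kappa/23040$. Multiply the mass of each decoy by $\varepsilon$, and keep mass $1$ on each $q_m$. The total mass then lies between $M$ and $(1+\kappa/2)M$.

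Form a random system $\bq'$ by drawing $M'$ boxes independently, with probabilities proportional to these masses. Each $q_m$ has probability greater than $(1-\kappa)/M$. By the law of large numbers, we may fix $M'$ so that $\Pb(\bq'\in\N_\kappa(\bq))\ge1/2$.

Give each box of $\bq'$ its own sequence of outcomes, and run any policy. Fix one box. Condition on the policy's randomness, and on the distributions and sequences of all the other boxes. Either the fixed box is never selected, or its number of selections $\tau$ is a stopping time of its own sequence with $1\le\tau\le T$. In the latter case, sum~\eqref{eq:decoy} over $m$ and divide by the total mass. The outcomes of this box then have conditional mean $F$-value at most
\[
68\cdot5760+\frac{546}{\varepsilon}\,\E\tau\le\frac C\kappa\,\E\tau,
\]
where $\E\tau$ is also conditional. Summing over the boxes and using subadditivity gives $\E F(H_T)\le CT/\kappa$. Hence some $\bq'\in\N_\kappa(\bq)$ has $\E_{\bq'}F(H_T)\le2CT/\kappa$. On that system,
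\[
\E_{\bq'}f(H_T)\le f(h)+\frac{640}\lambda\cdot\frac{2CT}\kappa\le\frac{C_0}\kappa\Big(f(h)+\frac n\lambda\Big).
\]
Taking the infimum over $(h,\lambda)$ completes the proof.

\section{Proofs of Propositions~\ref{prop:kappa} and~\ref{prop:oracle}}
\emph{Proof of Proposition~\ref{prop:kappa}:} Let $T=8M$ and $\Omega=\{1,\dots,M,\star\}$. Let $f$ be $1$ if $\star$ has appeared, and $0$ otherwise. In the system $\bq^0$, box $m$ always returns $m$. The system $\bq^j$ differs only in that box $j$ returns $\star$ with probability $1/T$.

Couple the two systems until $\star$ appears. For any policy, $\E_{\bq^j}f(H_T)$ is then at most $1/T$ times the expected number of selections of box $j$ under $\bq^0$. So $\E_{\bq^j}f(H_T)\le1/M\le2\kappa$ for some $j\ge1$.

It remains to show that $V_\kappa(f,\bq^j,T)\ge1/18$. Select uniformly random boxes until $j$ or $\star$ appears, and then stay with that box. In any system of $\N_\kappa(\bq^j)$, copies of box $j$ have share at least $1/(2M)$, and they always end the search. The other boxes that can end it have share at most $\kappa\le1/M$. So the search ends at a copy of box $j$ with probability at least $1/3$. Independently, it ends within $T/2$ steps with probability at least $1/2$. A further $T/2$ selections of such a copy produce $\star$ with probability at least $1-e^{-1/2}>1/3$.

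\vspace{0.5em}
\emph{Proof of Proposition~\ref{prop:oracle}:} We may assume that $f_{\max}>0$. Let $(h,\lambda_0)$ satisfy the constraint in~\eqref{eq:Gamma}, and define $\lambda$ by $n/\lambda=n/\lambda_0+2Mf_{\max}$. By monotonicity, $(h,\lambda)$ satisfies the constraint too. Let
\[
\gamma_m=\inf\{f(G\mid h):\ \E_{A\sim q_m}f(A\mid h+G)\le2/\lambda\}.
\]
Adding one such multiset for each box shows that $\mathrm{OPT}\le f(h)+\sum_m\gamma_m+2T/\lambda$.

Suppose that $\gamma_m>0$, and consider a visit to box $m$. Let $Y_t$ be $\lambda$ times the increment of the gain at draw $t$. Then $Y_t\le y\coloneqq\lambda f_{\max}$. Until the gain reaches $\gamma_m$, each $Y_t$ has conditional mean above $2$, so $\exp(-\sum_{s\le t}(Y_s-1)/y)$ is a supermartingale. Apply the maximal inequality after the first draw. With probability at least
\[
\E\big[1-e^{-(Y_1-1)^+/y}\big]\ge\frac1{2y},
\]
the visit stays out of debt until its gain reaches $\gamma_m$ or its length reaches $n$. Hence $g(q_m,h,\lambda)\ge\min\{\gamma_m,n/\lambda\}/(2f_{\max})$.

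It follows that $\sum_m\min\{\gamma_m,n/\lambda\}\le2Mf_{\max}<n/\lambda$, and so $\sum_m\gamma_m\le2Mf_{\max}$. Since $T<32n$, we obtain $\mathrm{OPT}\le f(h)+64n/\lambda_0+130Mf_{\max}$, as required.

\section{Proof of Theorem~\ref{thm:ach}}
Call the runs before the final one \emph{trial runs}.

\emph{Proof of part 1:} The seeds take $2n$ selections. By~\eqref{eq:pay}, a run at finite price $\lambda$ makes at most $\lambda f(h)$ further selections, where $h$ is what it collects. Also, any run makes at most $2n$ further selections: fewer than $n$ before its last visit, and at most $n$ during it.

If there is more than one trial run, let $H^-$ be the outcomes drawn before the last one. Then $(\Lambda/2)f(H^-)<n$. The earlier trial runs therefore cost at most $(\Lambda/2+\Lambda/4+\cdots)f(H^-)<2n$ in total. The last trial run and the final run cost at most $2n$ each. The total is at most $8n\le T$. There are at most $\log_2n+2$ trial runs, and every run evaluates $f$ at most $O(n)$ times.

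\emph{Proof of part 2:} Write $\Gamma=\Gamma(f,\bq,T)$, assume that $\Gamma>0$, and put $\lambda^\star=2n/\Gamma$. If $f(h)<\Gamma/2$, then $(h,\lambda^\star)$ violates the constraint in~\eqref{eq:Gamma}. Every distribution has at least half as large a share in $\bq'\in\N_{1/2}(\bq)$ as in $\bq$. So a visit to a uniformly random box of $\bq'$ satisfies
\begin{equation}\label{eq:visit}
\E[\text{gain}]\ge\frac1{2\lambda^\star}=\frac\Gamma{4n}\qquad\text{whenever }f(h)<\Gamma/2\text{ and }\lambda\ge\lambda^\star .
\end{equation}

Next, we show that the final run saturates with probability at most $1/2$. Imagine a run on the first seeds at every price $\lambda\in2^{\mathbb Z}$, whether or not the algorithm makes it. Each of these has the law of a run on fresh seeds. A run below the starting price sees only the seeds and cannot saturate. So if the run at $\lambda$ saturates, then $\Lambda\le\lambda$. Similarly, a run at price $\infty$ saturates only if the seeds have positive value, in which case $\Lambda<\infty$. Thus a run at any fixed $\lambda\in2^{\mathbb Z}\cup\{\infty\}$ saturates with probability at most $\Pb(\Lambda<2\lambda)$. With $\Lambda'$ an independent copy of $\Lambda$, the final run saturates with probability at most $\Pb(\Lambda'<\Lambda)\le1/2$.

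Suppose that $\Pb(\Lambda<2\lambda^\star)\ge1/4$. On this event $f(H)\ge n/\Lambda>\Gamma/4$, so $\E f(H)\ge\Gamma/16$.

Otherwise, with probability at least $1/4$, we have $\Lambda\ge2\lambda^\star$ and the final run makes all $n$ visits. On $\{\Lambda\ge2\lambda^\star\}$, every visit of the final run starts from some $h$ with $(\Lambda/2)f(h)<n$. Hence $f(h)<\Gamma/2$, and~\eqref{eq:visit} applies. Sum the conditional gains, revealing each new seed only when its visit starts. This gives $\E f(H)\ge\frac n4\cdot\frac{\Gamma}{4n}=\Gamma/16$.

\section{Proofs of Theorems~\ref{thm:cover} and~\ref{thm:bai}}
\begin{lemma}\label{lem:iter}
Let $f\le z$ be a utility, and let $T_0\ge8$. Suppose that $V_{1/2}(f(\cdot\mid h),\bq,T)\ge(z-f(h))/4$ for all $h$ and all $T\ge T_0$. Then $\textsc{Cover}(f,z,\epsilon)$ takes expected time at most $CT_0\log(2/\epsilon)$ on every system in $\N$.
\end{lemma}
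\begin{IEEEproof}
By~\eqref{eq:main}, a call with budget $T\ge T_0$ multiplies the expected deficit $z-f(H)$ by at most $1-1/(128C_0)$. After $J$ such calls, the deficit exceeds $\epsilon z$ with conditional probability at most $1/4$, by Markov's inequality. Let $T_1<2T_0$ be the first budget that is at least $T_0$. The budget $2^iT_1$ is used with probability at most $4^{-i}$. The expected time is therefore at most $3JT_1$.
\end{IEEEproof}

\emph{Proof of Theorem~\ref{thm:cover}:} For $T\ge2T^\star$, the given policy reaches $z$ within $T$ steps with probability at least $1/2$. When it does, it adds $z-f(h)$ to any $h$, where $f$ is the truncated utility. Since $T^\star\ge1$, Lemma~\ref{lem:iter} applies with $T_0=8T^\star$.

\vspace{0.5em}
\emph{Proof of Theorem~\ref{thm:bai}:} Within a phase, box selection ignores the rewards. Let $\mathcal E_j$ be the event that every average computed by copy $j$ in every phase $r$ is within $2^{-r-2}$ of its mean. Then
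\[
\Pb(\mathcal E_j^c)\le\sum_{r\ge1}2K\exp(-n_r4^{-r}/32)\le2^{-j}\delta .
\]
On $\mathcal E_j$, copy $j$ never removes $a^\star$. So BBCE belongs to $\Pi(\delta)$.

For the stopping time, assume that $\mathcal T=\mathcal T(\bq,\bmu,\delta)$ is finite. Choose $\pi\in\Pi(\delta)$ with expected stopping time at most $2\mathcal T$ on all of $\N$. Let $T\ge16\mathcal T$, $L=\log(1/\delta)$ and $m_k=L/(16\Delta_k^2)$. We claim that, on every system in $\N$ and for every arm $k$,
\begin{equation}\label{eq:pulls}
\Pb(\pi\text{ pulls arm }k\text{ at least }m_k\text{ times by time }T)\ge1/2 .
\end{equation}
This is a standard change of measure; see~\cite{kaufmann}. Let $\mathcal D$ be the event that $\pi$ stops by time $T$, outputs $a^\star$, and pulls arm $k$ fewer than $m_k$ times. Shift $\mu_k$ by $2\Delta_k$, downwards if $k=a^\star$ and upwards otherwise. Then $a^\star$ is strictly suboptimal, so $\mathcal D$ has probability at most $\delta$. If the new best arm is tied, this follows by continuity in the means.

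The event $\mathcal D$ depends on fewer than $m_k$ rewards of arm $k$, and each contributes relative entropy $2\Delta_k^2$. Data processing gives $\Pb(\mathcal D)L-\log2\le L/8$, so $\Pb(\mathcal D)<0.28$. The probability in~\eqref{eq:pulls} is thus at least $1-1/8-\delta-0.28>1/2$.

Now suppose that copy $j$ starts phase $r$ and that its earlier averages were accurate. Then $\Delta_k\le2^{1-r}$ for every $k\in S$, including $a^\star$. Hence $r\le R$, and $m_k\ge b_r$ for all $k\in S$. Run $\pi$ with rewards simulated from $\bmu$. This is a policy in the sense of Section~II, and by~\eqref{eq:pulls} it achieves
\[
\E f_r(H_T\mid h)=\sum_{k\in S}e^{-N_k(h)/b_r}\,\E\big[1-e^{-N_k(H_T)/b_r}\big]\ge\frac{1-e^{-1}}2\big(|S|-f_r(h)\big)
\]
on every system in $\N$. So Lemma~\ref{lem:iter} applies with $T_0=16\mathcal T$. Here $\log(2/\epsilon)=\log(2K)+n_r/b_r\le Cj\log(2Kr)$. If $\tau^{(j)}$ is the number of selections that copy $j$ needs to finish, summing over the phases gives
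\[
\E[\tau^{(j)}\one_{\mathcal E_j}]\le CjR\log(2KR)\,\mathcal T .
\]
Finally, $\tau\le2^j\tau^{(j)}$ for every $j$. Apply this to the first $j$ for which $\mathcal E_j$ holds. By the independence of the copies,
\[
\E\tau\le\sum_{j\ge1}2^j\delta^{j-1}\,\E[\tau^{(j)}\one_{\mathcal E_j}]\le CR\log(2KR)\,\mathcal T ,
\]
which is the stated bound.
\end{document}
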